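\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Rem{\mathrm{Rem}}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title{Cascade-Debiased Lasso:\\ Optimal Remainders up to Nearly Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on one coefficient in a linear regression with $p$ controls and $n$ observations. Chetverikov, S{\o}rensen, and Tsyvinski (2026) show that their triple Lasso estimator is asymptotically linear up to three remainder terms. If both equations have sparsity $s$, these terms vanish only for $s$ below $\sqrt n$, even when every relevant control is selected. We construct an estimator whose remainder is $\sqrt{s\log p/n}$ plus $\sqrt{\log p}$ times the $\ell_1$ norm of the first-stage coefficients that are not selected. It allows $s=o(n/\log p)$, requires no estimate of the inverse Gram matrix, and treats both equations as mere linear projections. When the inverse Gram matrix has rows of bounded $\ell_1$ norm, a two-pass version has remainder $\sqrt{s\log p/n}+m\log p/\sqrt n$, where $m$ counts the relevant first-stage controls that are weak in both equations. We prove that no estimator can improve either term.
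\end{abstract}

\section{Introduction}

A regression with many controls is estimated by regularizing the coefficients on the controls, and the resulting bias is passed on to the coefficient of interest. The double Lasso of Belloni, Chernozhukov, and Hansen (2014) reduces this bias to a product of two estimation errors. The triple Lasso of Chetverikov, S{\o}rensen, and Tsyvinski (2026), henceforth CST, also subtracts an estimate of that product along the controls selected in the first stage. In this paper we ask how small the remainder in the asymptotic linear representation can be made, and we construct an estimator that attains the smallest possible order. It passes the Lasso fits through a sequence of corrections, each computed on new observations, and so we call it the \emph{cascade Lasso}.

We begin from Theorem 2.1 of CST. Let $s_\gamma$ and $s_\theta$ be the sparsity indices of the first-stage and outcome equations, let $s_\phi:=s_\gamma+s_\theta$, and let $a$ be the part of the first-stage coefficient vector that the Lasso fails to select. Under exact sparsity, the remainder terms in that theorem are
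\begin{equation}\label{eq:cst}
R_1=\frac{s_\gamma^{1/4}\sqrt{s_\phi\log p}}{\sqrt n},\qquad
R_2=\frac{s_\gamma^{3/2}\sqrt{s_\phi}(\log p)^{3/2}}{n},\qquad
R_3=\sqrt{s_\phi\log p}\,\|a\|_2 .
\end{equation}
Our first contribution is an estimator for which their sum is replaced by
\begin{equation}\label{eq:new}
\sqrt{s_\phi\log p/n}+\sqrt{\log p}\,\|a\|_1 .
\end{equation}
Thus $R_1$ loses the factor $s_\gamma^{1/4}$, $R_2$ disappears, and the cost of missed controls no longer depends on the sparsity of either equation. The growth conditions of CST become $s_\phi\log p=o(n)$ when the controls have bounded kurtosis. Their condition on the node-wise Lasso is replaced by a lower bound on the eigenvalues of the Gram matrix, and the conditional mean of the outcome need not be linear.

Our second contribution concerns the vector $a$. The largest gains in CST occur when the Lasso happens to select every relevant control. We show that the cascade does this screening itself, under the same weak conditions on the errors. The remainder then depends only on the true coefficients, and a control contributes to the bias only if it is weak in both equations. Our third contribution is a lower bound, valid for all estimators, that matches both terms of this remainder with no logarithmic gap.

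Four lines of research are close to ours. First, Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain the bias term $\min(s_\gamma,s_\theta)\log p/\sqrt n$ for Gaussian designs. It is optimal in the worst case by the argument of Cai and Guo (2017), which we adapt for one half of our lower bound. Conditions that restrict only the sparser equation appear in wider models in Bradic, Chernozhukov, Newey, and Zhu (2019), Bradic, Fan, and Zhu (2022), Wang and Shah (2024), Gu, Yin, Cai, and Fan (2026), and Gu (2026). These sparsity conditions count large coefficients together with small ones, and they stop at $\sqrt n$.

Second, Li (2020) and Yi and Zhang (2022) reduce the bias of the debiased Lasso by treating separately the large coefficients of a correctly specified outcome regression. We borrow the idea of balancing one set of controls exactly and the rest approximately, which goes back to the restricted projection of Zhang and Zhang (2014). In that work the balance holds in the sample, which suffices because the error has mean zero given the regressors. The first stage of CST is only a projection, so we have to achieve balance in the population.

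Third, corrections of arbitrary order are developed by Robins, Li, Tchetgen, and van der Vaart (2008), Liu, Mukherjee, Newey, and Robins (2017), Bonhomme, Jochmans, Newey, and Weidner (2026), and CST. Applied to the selected controls, such corrections address $R_2$. They leave a product of two approximation errors, which is the analogue of $R_3$; see Chernozhukov and Shi (2026, Proposition 3). Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025) pass sparsity $\sqrt n$ by another route, which requires non-Gaussian first-stage errors.

Finally, our algorithm combines known devices: Neumann series with independent factors (Agarwal, Bullins, and Hazan, 2017), recursive gradient updates on fresh data (Nguyen, Liu, Scheinberg, and Tak\'a\v{c}, 2017), and hard thresholding (Blumensath and Davies, 2009). Making residuals nearly uncorrelated with a class of functions in the population is also the aim of H\'ebert-Johnson, Kim, Reingold, and Rothblum (2018). The new step is Lemma \ref{lem:balance}, which shows that the combination gives both kinds of balance at once and at the parametric noise level.

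Section \ref{sec:main} defines the estimator and states the main theorem. Section \ref{sec:ext} treats screening and optimality. Proofs are collected in the Appendix. The paper is theoretical and reports no simulations.

\subsection*{Notation}
We write $[p]:=\{1,\dots,p\}$ and assume $p\ge3$. The average over $i\in I$ is $\E_I[\cdot]$, and $\E_n:=\E_{[n]}$. For $v\in\R^p$ and $T\subset[p]$, the vector $v_T$ equals $v$ on $T$ and zero elsewhere. With $\Sigma_0:=\E[XX^\top]$, we set $\Theta_0:=\Sigma_0^{-1}$ and $\|v\|_\Sigma:=(v^\top\Sigma_0v)^{1/2}$. The distribution of the data may depend on $n$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $A\lesssim_PB$ if $|A|\le O_P(1)B$.

\section{Cascade Lasso Estimator}\label{sec:main}

This section first motivates and defines the estimator. It then gives the asymptotic linear representation and compares it with that of the triple Lasso.

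\subsection{Model, Higher-Order Neyman Orthogonality, and Estimation}

We observe $n$ independent copies of $(X,D,Y)\in\R^p\times\R\times\R$, where
\begin{align}
Y&=D\beta_0+X^\top\theta_0+\varepsilon, & &\E[\varepsilon D]=0,\quad \E[\varepsilon X]=0,\label{eq:y}\\
D&=X^\top\gamma_0+\nu, & &\E[\nu X]=0.\label{eq:d}
\end{align}
The parameter of interest is $\beta_0$. This is the model of CST without their restriction $\E[\varepsilon\mid D,X]=0$. The reduced form is $Y=X^\top\phi_0+e$, with $\phi_0:=\theta_0+\beta_0\gamma_0$ and $e:=\varepsilon+\beta_0\nu$.

To motivate the estimator, put $U:=Y-X^\top\phi-\beta(D-X^\top\gamma)$. For an integer $J$ and a matrix $\Theta$, consider the moment function
\[
\psi^J:=\E[(D-X^\top\gamma)U]-\E[(D-X^\top\gamma)X]^\top\Theta\sum_{t=0}^{J-1}(I_p-\Sigma_0\Theta)^t\,\E[XU].
\]
The choice $J=0$ gives the double Lasso moment, $J=1$ gives the triple Lasso moment, and larger $J$ correspond to the higher-order influence functions cited above. At $\beta=\beta_0$, with $\theta:=\phi-\beta_0\gamma$, the sum telescopes:
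\[
\psi^J=(\gamma_0-\gamma)^\top(I_p-\Sigma_0\Theta)^J\Sigma_0(\theta_0-\theta).
\]
Hence $\psi^J$ is Neyman orthogonal to order $J+1$. If $J$ grows, $\Theta$ need not estimate $\Theta_0$, since a small multiple of the identity already makes the middle factor a contraction. The obstacle is variance, because the sample version involves all $p$ coordinates. CST keep only the selected ones. We also keep a few others, and we choose them anew in each term of the series.

Split the sample into a fixed number $K\ge2$ of folds $I(1),\dots,I(K)$. Split the complement of $I(k)$ into $I_1(k)$ and $I_2(k)$. All these sets have size of order $n$ and are chosen independently of the data. On $I_1(k)$, compute pilot estimators $\wh\gamma_k$ and $\wh\phi_k$, for example by the Lasso, and choose a set $\wh T_k\subset[p]$ that contains the support of $\wh\gamma_k$.

The cascade runs on $I_2(k)$ and has three tuning parameters: a step size $\eta>0$, a depth $J$, and an integer $L\ge0$. Take disjoint blocks $B_0,\dots,B_J\subset I_2(k)$ and integers $L_0,\dots,L_J$ with
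\begin{equation}\label{eq:blocks}
|B_t|=\left\lfloor\frac{|I_2(k)|}{3}\left(\frac1{(t+1)^2}+\frac1{J+1}\right)\right\rfloor,
\qquad L_t=\left\lfloor\frac{L}{(t+1)^2}\right\rfloor .
\end{equation}
The blocks fit because $\pi^2/6+1<3$. Let $H_t(v)$ keep the entries of $v$ in $\wh T_k$ and the $L_t$ largest remaining entries in absolute value, with ties broken by index, and set the rest to zero. For a response $Z$ and a pilot $\wh\pi$, compute
\begin{equation}\label{eq:cascade}
v_0:=\E_{B_0}[X_i(Z_i-X_i^\top\wh\pi)],\qquad u_t:=H_t(v_t),\qquad
v_{t+1}:=u_t-\eta\,\E_{B_{t+1}}[X_iX_i^\top]u_t,
\end{equation}
and return $\wt\pi:=\wh\pi+\eta\sum_{t=0}^{J-1}u_t$. Each observation is read once, so the cost is $O(np)$ operations.

Let $\wt\gamma_k$ and $\wt\phi_k$ be the outputs for $(Z,\wh\pi)=(D,\wh\gamma_k)$ and $(Y,\wh\phi_k)$. For $i\in I(k)$, set
\[
\wh\nu_i:=D_i-X_i^\top\wh\gamma_k,\qquad \wt\nu_i:=D_i-X_i^\top\wt\gamma_k,\qquad \wt e_i:=Y_i-X_i^\top\wt\phi_k .
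\]
The cascade Lasso estimator uses the pilot residual as an instrument for the corrected residual, with cross-fitting as in Chernozhukov et al.\ (2018). The estimator and its variance estimator are
\[
\wh\beta^{CL}:=\frac{\E_n[\wh\nu_i\wt e_i]}{\E_n[\wh\nu_i\wt\nu_i]},\qquad
\wh V:=\frac{\E_n[\wh\nu_i^2(\wt e_i-\wh\beta^{CL}\wt\nu_i)^2]}{(\E_n[\wh\nu_i\wt\nu_i])^2}.
\]

\begin{rem}
The blocks can shrink because only $B_0$ sees the regression error. Each later block estimates $\Sigma_0u_t$, with noise proportional to $\|u_t\|_2$, and these norms decay geometrically. The total noise therefore has the order of a single sample average, however deep the cascade is. \qed
\end{rem}

\subsection{Asymptotic Theory}

In the assumptions below, $c$ and $C$ are positive constants and $s=s_n$ is a non-random sequence with $1\le s\lesssim p$. We write
\[
\delta_n:=\sqrt{s\log p/n}.
\]

\begin{assumption}\label{as:mom}
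We have $|\beta_0|+\E[\varepsilon^4]+\E[\nu^4]\le C$ and $\E[\nu^2]\ge c$. Almost surely, $\E[\varepsilon^2\mid X]\le C$, $\E[\nu^2\mid X]\le C$, and $\|X\|_\infty\le C$.
\end{assumption}

\begin{assumption}\label{as:eig}
For all $v$, $\|v\|_\Sigma^2\ge c\|v\|_2^2$. The step size $\eta$ is a constant such that, for some $\ell_n\to\infty$, $\eta\|v\|_\Sigma^2\le\|v\|_2^2$ whenever $\|v\|_0\le s\ell_n$.
\end{assumption}

Assumption \ref{as:mom} consists of Assumptions 2.1 and 2.2 of CST and a bound on $\beta_0$, which their Lemma B.1 also uses. A step size as in Assumption \ref{as:eig} exists under their sparse eigenvalue condition. The lower eigenvalue bound takes the place of their node-wise Lasso condition. It is weaker than the population counterpart of that condition, which bounds the $\ell_1$ norms of the rows of $\Theta_0$.

\begin{assumption}\label{as:pilot}
For all $k\in[K]$, $|\wh T_k|\lesssim_Ps$ and $\|\wh\gamma_k-\gamma_0\|_\Sigma+\|\wh\phi_k-\phi_0\|_\Sigma\lesssim_P\delta_n$.
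\end{assumption}

\begin{assumption}\label{as:kurt}
At least one of the following holds: (a) $\|\wh\gamma_k-\gamma_0\|_1\lesssim_P1$ for all $k\in[K]$; (b) $\E[(X^\top v)^4]\le C\|v\|_\Sigma^4$ for all $v$.
\end{assumption}

\begin{assumption}\label{as:growth}
We have $s\log p=o(n)$. The tuning parameters satisfy $L\lesssim s$, $J/\log n\to\infty$, and $sJ=o(n)$.
\end{assumption}

Assumption \ref{as:pilot} holds with $s=s_\phi$ under Assumption 2.4 of CST, by their Lemma B.1. Of the outcome equation it requires only a prediction rate, so neither $\theta_0$ nor $\wh\phi_k$ has to be sparse. Assumption \ref{as:kurt}(a) also follows from the conditions of CST, which give $\|\wh\gamma_k-\gamma_0\|_1\lesssim_Ps_\gamma\sqrt{\log p/n}=o(1)$. The kurtosis bound in (b) is thus needed only outside the range that they cover. In Assumption \ref{as:growth}, the conditions $s\lesssim p$ and $s\log p=o(n)$ imply $s\log n=o(n)$, so $J=\lceil(n\log n/s)^{1/2}\rceil$ is always admissible.

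The next lemma describes what the cascade achieves. For a vector $y$, held fixed in the expectation, let
\[
\chi(y)^2:=\sup_{\|u\|_\Sigma\le1}\E[(X^\top y)^2(X^\top u)^2].
\]
Bounded controls give $\chi(y)\lesssim\|y\|_1$, and Assumption \ref{as:kurt}(b) gives $\chi(y)\lesssim\|y\|_\Sigma$.

\begin{lem}\label{lem:balance}
Let Assumptions \ref{as:mom}--\ref{as:pilot} and \ref{as:growth} hold, and let $(\pi_0,\wh\pi,\wt\pi)$ be $(\gamma_0,\wh\gamma_k,\wt\gamma_k)$ or $(\phi_0,\wh\phi_k,\wt\phi_k)$. Then $\Sigma_0(\pi_0-\wt\pi)=r+w$, where:
\begin{enumerate}
\item[(1)] $r$ vanishes on $\wh T_k$, and $\|r\|_\infty\lesssim_P\delta_n/\sqrt{L+1}$;
\item[(2)] $\|w\|_\infty\lesssim_P\sqrt{\log p/n}$, and $\sqrt n\,|y^\top w|\lesssim_P\|y\|_\Sigma+\delta_n\chi(y)$ for any $y$ that depends on the data only through $I_1(k)$;
\item[(3)] $\|\wt\pi-\pi_0\|_\Sigma\lesssim_P\delta_n$, and $\wt\pi-\wh\pi$ has at most $2L$ nonzero entries outside $\wh T_k$.
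\end{enumerate}
\end{lem}

The vector $\Sigma_0(\pi_0-\wt\pi)$ collects the population moments of the corrected residual with the controls. Up to noise of parametric size, these moments are zero on $\wh T_k$ and uniformly small elsewhere. This leads to our main result. For any estimator $\wh\beta$, define
\[
\Rem(\wh\beta):=\sqrt n(\wh\beta-\beta_0)-\frac1{\sqrt n}\sum_{i=1}^n\frac{\varepsilon_i\nu_i}{\E[\nu^2]} .
\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:mom}--\ref{as:growth} hold, and put $a_k:=\gamma_{0,\wh T_k^c}$. Then
\[
\Rem(\wh\beta^{CL})=O_P(R_1^*)+O_P(R_3^*),
\]
where
\begin{equation}\label{eq:rem}
R_1^*:=\sqrt{\frac{s\log p}{n}},\qquad
R_3^*:=\sqrt{s\log p}\;\max_{k\in[K]}\min\left\{\frac{\|a_k\|_1}{\sqrt{L+1}},\ \|a_k\|_\Sigma\right\}.
\end{equation}
In particular, $R_3^*\lesssim\sqrt{\log p}\max_k\|a_k\|_1$ if $L\asymp s$. If $R_3^*=o_P(1)$, and the variables $\varepsilon^2\nu^2$ are uniformly integrable with means bounded away from zero, then
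\[
\sqrt n\,\wh V^{-1/2}(\wh\beta^{CL}-\beta_0)\to_dN(0,1).
\]
\end{thm}

The condition on $\varepsilon^2\nu^2$ serves only for the central limit theorem and the law of large numbers when the distribution varies with $n$.

To compare with Theorem 2.1 of CST, take $s=s_\phi$. Then $R_1^*=R_1/s_\gamma^{1/4}$, and there is no counterpart of $R_2$. For a given selected set, the second entry of the minimum in \eqref{eq:rem} and Lemma B.7 of CST give $R_3^*\lesssim_PR_3$. This holds for every admissible $L$ and under approximate as well as exact sparsity. If $L\asymp s_\phi$ and at most $m$ controls are missed, the first entry gives the stronger bound $R_3^*\lesssim\sqrt{m/s_\phi}\,R_3$.

Two cases show the size of the gain. With perfect selection and $s_\gamma\asymp s_\theta\asymp s$, the terms in \eqref{eq:cst} vanish only if $s=o(\sqrt n/(\log p)^{3/4})$, whereas \eqref{eq:new} vanishes for $s=o(n/\log p)$. With no information about selection, we still have $\|a_k\|_1\le\|\wh\gamma_k-\gamma_0\|_1$. The usual Lasso rate then gives $R_3^*\lesssim_Ps_\gamma\log p/\sqrt n$, against the bound $\sqrt{s_\gamma s_\phi}\log p/\sqrt n$ for $R_3$.

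\begin{rem}
CST leave open how many additional controls should enter the correction, since adding controls lowers $R_3$ and raises $R_1$ and $R_2$. For the cascade, \eqref{eq:rem} makes the trade-off explicit. Raising $L$ to the order of $s_\phi$ costs nothing. A larger $L$ is covered by applying the theorem with $s=L$, which gives the remainder $\sqrt{L\log p/n}+\sqrt{\log p}\max_k\|a_k\|_1$. So $L\asymp s_\phi$ gives the best bound, while asymptotic normality needs only a conservative choice with $L\log p=o(n)$. \qed
\end{rem}

\section{Extensions}\label{sec:ext}

The remainder in Theorem \ref{thm:main}, like that of CST, depends on the realized sets $\wh T_k$. We now replace it by a non-random bound and then show that this bound is optimal.

\subsection{Screening by the Cascade}

Split $I_1(k)$ into halves. Compute the pilots on the first half and run the cascade on the second. Use the two outputs as new pilots $\wh\gamma_k$ and $\wh\phi_k$, and let $\wh T_k$ be the union of their supports. Then proceed on $I_2(k)$ as before, and call the resulting two-pass estimator $\wh\beta^{CL2}$. With the same new pilots and $\wh e_i:=Y_i-X_i^\top\wh\phi_k$, exchanging hats and tildes gives the mirror estimator
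\[
\wh\beta^{M}:=\E_n[\wt\nu_i\wh e_i]\big/\E_n[\wt\nu_i\wh\nu_i].
\]

Let $\Theta_{0,j}$ be the $j$th row of $\Theta_0$, and let $c_n\to\infty$ arbitrarily slowly. The sequence $c_n$ is not used by the estimators. Define the set of controls that are weak in both equations by
\[
W:=\{j\in[p]\colon|\gamma_{0,j}|+|\theta_{0,j}|\le c_n\lambda_j\},\qquad
\lambda_j:=\|\Theta_{0,j}\|_1\sqrt{\log p/n}.
\]

\begin{thm}\label{thm:screen}
Let Assumptions \ref{as:mom}--\ref{as:pilot}, \ref{as:kurt}(b), and \ref{as:growth} hold for the initial pilots. Suppose that $L\asymp s$ and that the initial pilots for $\phi_0$ have $O_P(s)$ nonzero entries. Then
\begin{align*}
\Rem(\wh\beta^{CL2})&\lesssim_P\sqrt{s\log p/n}+\sqrt{\log p}\sum_{j\in W}\min\{|\gamma_{0,j}|,\lambda_j\},\\
\Rem(\wh\beta^{M})&\lesssim_P\sqrt{s\log p/n}+\sqrt{\log p}\sum_{j\in W}\min\{|\theta_{0,j}|,\lambda_j\}.
\end{align*}
\end{thm}

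Suppose that $\max_j\|\Theta_{0,j}\|_1\lesssim1$ and that $\gamma_0$ has $m$ nonzero entries in $W$. Then
\begin{equation}\label{eq:rate}
\Rem(\wh\beta^{CL2})\lesssim_P\mathcal R_n:=\sqrt{\frac{s\log p}{n}}+\frac{m\log p}{\sqrt n}.
\end{equation}
The intuition behind double selection, that a control is harmless once it is visible in either equation, therefore holds up to nearly linear sparsity. For example, let $p=n^2$, $s_\gamma=s_\theta=n^{0.9}$, and $m=n^{0.4}$. Up to logarithms, $\mathcal R_n$ is $n^{-0.05}$, while $R_2$ is $n^{0.8}$ and $\min(s_\gamma,s_\theta)\log p/\sqrt n$ is $n^{0.4}$.

\begin{rem}
The two estimators apply according to which equation has fewer weak coefficients. We do not give a data-driven rule for choosing between them. \qed
\end{rem}

\subsection{Optimality of the Remainder}

We prove the lower bound in a small, correctly specified class, so that it applies to the model of CST as well as to ours. Let $\mathcal P_n(s,m)$ consist of the distributions satisfying \eqref{eq:y}--\eqref{eq:d} such that:
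\begin{enumerate}
\item[(1)] $X$ is uniform on $\{-1,1\}^p$, $|\beta_0|\le1$, and $\E[\nu^2]\ge1/2$;
\item[(2)] $\E[\nu\mid X]=\E[\varepsilon\mid D,X]=0$, $\E[\exp(\nu^2/8)\mid X]\le2$, and $\E[\exp(\varepsilon^2/8)\mid X]\le2$;
\item[(3)] $\|\gamma_0\|_0\le s$, $\|\theta_0\|_0\le s$, and $0<|\gamma_{0,j}|\le c_n\sqrt{\log p/n}$ for at most $m$ indices $j$.
\end{enumerate}
The case $m=0$ is the screening regime of CST, and $m=s$ imposes no condition on signal strength.

\begin{thm}\label{thm:lower}
Fix $\kappa\in(0,1/2)$. Let $p\to\infty$, and let the integers $s$ and $m$ satisfy $s\log p=o(n)$, $1\le s\le p^{1-\kappa}$, and $0\le m\le\min\{s,\,p^{1/2-\kappa},\,\sqrt{n/\log p}\}$. Then there is $c_\kappa>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\wh\beta}\ \sup_{P\in\mathcal P_n(s,m)}P\big(|\Rem(\wh\beta)|\ge c_\kappa\mathcal R_n\big)\ge\frac1{10},
\]
where the infimum is over all estimators. Conversely, with Lasso pilots, $\Rem(\wh\beta^{CL2})=O_P(\mathcal R_n)$ uniformly over $\mathcal P_n(s,m)$.
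\end{thm}

The range $m\le\sqrt{n/\log p}$ contains every case in which $\mathcal R_n$ stays bounded. Since the classes are nested in $m$, this restriction does not affect the threshold. Under the other conditions of the theorem, a uniformly vanishing remainder is possible if and only if $m\log p=o(\sqrt n)$. If $m\log p/\sqrt n\to\infty$, no estimator is uniformly $\sqrt n$-consistent.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agarwal, N., B. Bullins, and E. Hazan (2017): ``Second-order stochastic optimization for machine learning in linear time,'' \emph{Journal of Machine Learning Research}, 18.

Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008): ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constructive Approximation}, 28.

Bellec, P. and C.-H. Zhang (2022): ``De-biasing the lasso with degrees-of-freedom adjustment,'' \emph{Bernoulli}, 28.

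Belloni, A. and V. Chernozhukov (2013): ``Least squares after model selection in high-dimensional sparse models,'' \emph{Bernoulli}, 19.

Belloni, A., V. Chernozhukov, and C. Hansen (2014): ``Inference on treatment effects after selection among high-dimensional controls,'' \emph{Review of Economic Studies}, 81.

Bickel, P., Y. Ritov, and A. Tsybakov (2009): ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Annals of Statistics}, 37.

Blumensath, T. and M. Davies (2009): ``Iterative hard thresholding for compressed sensing,'' \emph{Applied and Computational Harmonic Analysis}, 27.

Bonhomme, S., K. Jochmans, W. Newey, and M. Weidner (2026): ``Higher-order Neyman orthogonality in moment-condition models,'' arXiv:2605.10842.

Bradic, J., V. Chernozhukov, W. Newey, and Y. Zhu (2019): ``Minimax semiparametric learning with approximate sparsity,'' arXiv:1912.12213.

Bradic, J., J. Fan, and Y. Zhu (2022): ``Testability of high-dimensional linear models with nonsparse structures,'' \emph{Annals of Statistics}, 50.

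Cai, T. T. and Z. Guo (2017): ``Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity,'' \emph{Annals of Statistics}, 45.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21.

Chernozhukov, V. and C. Shi (2026): ``Pragmatic deeply debiased ML,'' arXiv:2611.33069.

Chetverikov, D., J. R.-V. S{\o}rensen, and A. Tsyvinski (2026): ``Triple/double-debiased Lasso,'' arXiv:2603.20134.

D\"umbgen, L., S. van de Geer, M. Veraar, and J. Wellner (2010): ``Nemirovski's inequalities revisited,'' \emph{American Mathematical Monthly}, 117.

Gu, Y. (2026): ``Optimal use of a black-box learner in semiparametric estimation,'' arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): ``Optimally taming biases in black-box models for efficient semiparametric estimation,'' arXiv:2606.06368.

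H\'ebert-Johnson, U., M. Kim, O. Reingold, and G. Rothblum (2018): ``Multicalibration: Calibration for the (computationally-identifiable) masses,'' \emph{Proceedings of ICML}.

Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58.

Javanmard, A. and A. Montanari (2018): ``Debiasing the lasso: Optimal sample size for Gaussian designs,'' \emph{Annals of Statistics}, 46.

Jin, J., L. Mackey, and V. Syrgkanis (2025): ``It's hard to be normal: The impact of noise on structure-agnostic estimation,'' arXiv:2507.02275.

Li, S. (2020): ``Debiasing the debiased Lasso with bootstrap,'' \emph{Electronic Journal of Statistics}, 14.

Liu, L., R. Mukherjee, W. Newey, and J. Robins (2017): ``Semiparametric efficient empirical higher order influence function estimators,'' arXiv:1705.07577.

Mackey, L., V. Syrgkanis, and I. Zadik (2018): ``Orthogonal machine learning: Power and limitations,'' \emph{Proceedings of ICML}.

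Massart, P. (2007): \emph{Concentration Inequalities and Model Selection}, Springer.

Nguyen, L., J. Liu, K. Scheinberg, and M. Tak\'a\v{c} (2017): ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{Proceedings of ICML}.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher order influence functions and minimax estimation of nonlinear functionals,'' \emph{IMS Collections}, 2.

Wang, Y. and R. Shah (2024): ``Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders,'' \emph{Annals of Statistics}, 52.

Yi, S. and X. Zhang (2022): ``Projection-based inference for high-dimensional linear models,'' \emph{Statistica Sinica}, 32.

Zhang, C.-H. and S. Zhang (2014): ``Confidence intervals for low dimensional parameters in high dimensional linear models,'' \emph{Journal of the Royal Statistical Society B}, 76.
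\par}

\appendix
\part*{Appendix}
\section{Proofs of the Main Results}

We use repeatedly that, for a nonnegative variable $A$ and a $\sigma$-field $\mathcal F$, the conditional Markov inequality gives $A\lesssim_P\E[A\mid\mathcal F]$.

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Fix $k$, write $T:=\wh T_k$, and let $\E_1$ denote expectation given the observations in $I_1(k)$. The error $\zeta:=Z-X^\top\pi_0$ is $\nu$ or $e$, so $\E[\zeta X]=0$ and $\E[\zeta^2\mid X]\lesssim1$. Put
\[
\Delta:=\|\wh\pi-\pi_0\|_\Sigma+\sqrt{\frac{|T|+(L+1)\log p}{n}}\lesssim_P\delta_n .
\]
We work on the event that $\Delta\le1$ and $|T|+2L+1\le s\ell_n$. It is determined by $I_1(k)$ and has probability tending to one. Since $J=o(n)$, \eqref{eq:blocks} gives, uniformly in $t\le J$,
\begin{equation}\label{eq:sizes}
\frac1{|B_t|}\lesssim\frac{\min\{(t+1)^2,J\}}{n},\qquad
\frac{L_t}{|B_t|}\lesssim\frac Ln,\qquad
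L_t+1\ge\frac{L+1}{(t+1)^2}.
\end{equation}
The proof has three steps. We derive the decomposition, show that $u_t$ decays geometrically, and then bound $r$ and $w$.

\medskip\noindent\textbf{Step 1.} Write $v_t=x_t+\xi_t$, where
\[
x_0:=\Sigma_0(\pi_0-\wh\pi),\qquad x_t:=(I_p-\eta\Sigma_0)u_{t-1}\quad(1\le t\le J).
\]
Then $\eta\Sigma_0u_t=u_t-v_{t+1}+\xi_{t+1}$, and therefore
\[
\Sigma_0(\pi_0-\wt\pi)=v_0-\xi_0-\sum_{t=0}^{J-1}(u_t-v_{t+1}+\xi_{t+1})=r+w,
\]
with
\[
r:=\sum_{t=0}^J(v_t-u_t),\qquad w:=u_J-\sum_{t=0}^J\xi_t .
\]
The vector $r$ vanishes on $T$ because each $H_t$ keeps the entries in $T$.

Given $I_1(k)$ and the blocks before $B_t$, we have $\xi_t=\E_{B_t}[X_iG_{t,i}]-\E[XG_t]$, where
\[
G_0:=\zeta+X^\top(\pi_0-\wh\pi),\qquad G_t:=-\eta X^\top u_{t-1}\quad(t\ge1).
\]
Here $u_{t-1}$ is fixed under the conditioning and has at most $|T|+L$ nonzero entries. Define $\alpha_t:=(\E_1\|u_t\|_2^2)^{1/2}$ for $t\ge0$ and $\alpha_{-1}:=1$. Lemma \ref{lem:mom} and Assumption \ref{as:eig} give, for $0\le t\le J$,
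\begin{equation}\label{eq:noise}
\E_1\|\xi_{t,T}\|_2^2\lesssim\frac{|T|\alpha_{t-1}^2}{|B_t|},\qquad
\E_1\|\xi_t\|_\infty^2\lesssim\frac{\alpha_{t-1}^2\log p}{|B_t|}.
\end{equation}

\medskip\noindent\textbf{Step 2.} Let $\rho_0:=1-\eta c\in[0,1)$. Every principal submatrix of $I_p-\eta\Sigma_0$ of size at most $s\ell_n$ has eigenvalues in $[0,\rho_0]$. Hence, for every $S$ with $|S|\le L+1$,
\begin{equation}\label{eq:signal}
\|x_{0,T\cup S}\|_2\le\eta^{-1/2}\|\wh\pi-\pi_0\|_\Sigma,\qquad
\|x_{t,T\cup S}\|_2\le\rho_0\|u_{t-1}\|_2\quad(t\ge1).
\end{equation}
The first bound is the Cauchy--Schwarz inequality in $\|\cdot\|_\Sigma$, applied against unit vectors supported on $T\cup S$. The second uses the submatrix indexed by the union of $T$, $S$, and the support of $u_{t-1}$, which has at most $|T|+2L+1$ elements. For $t\ge1$,
\begin{align*}
\alpha_t&\overset{(i)}{\le}\rho_0\alpha_{t-1}+(\E_1\|\xi_{t,T}\|_2^2)^{1/2}+(L_t\,\E_1\|\xi_t\|_\infty^2)^{1/2}\\
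&\overset{(ii)}{\le}\Big(\rho_0+C'\sqrt{|T|J/n}+C'\sqrt{L\log p/n}\Big)\alpha_{t-1},
\end{align*}
where (i) uses Lemma \ref{lem:thr}, \eqref{eq:signal}, and Minkowski's inequality, and (ii) uses \eqref{eq:sizes} and \eqref{eq:noise}, with $C'$ independent of $t$. By Assumptions \ref{as:pilot} and \ref{as:growth}, the bracket is at most $\rho:=(1+\rho_0)/2$ on an event determined by $I_1(k)$ whose probability tends to one. We restrict attention to this event as well. The same argument at $t=0$ gives $\alpha_0\lesssim\Delta$. Thus
\begin{equation}\label{eq:decay}
\alpha_t\lesssim\rho^t\Delta\quad(0\le t\le J),\qquad\text{and so}\qquad\sum_{t=1}^J(t+1)\alpha_{t-1}\lesssim\Delta .
\end{equation}
Also $\alpha_J\lesssim1/n$, because $J/\log n\to\infty$.

\medskip\noindent\textbf{Step 3.} By \eqref{eq:sizes}, \eqref{eq:noise}, and \eqref{eq:decay},
\[
\sum_{t=0}^J\E_1\|\xi_t\|_\infty\lesssim(1+\Delta)\sqrt{\log p/n}\lesssim\sqrt{\log p/n}.
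\]
Together with $\alpha_J\lesssim1/n$, this proves the bound on $\|w\|_\infty$. Next,
\[
\E_1\|r\|_\infty\overset{(i)}{\lesssim}\frac{\Delta+\sum_{t=1}^J(t+1)\alpha_{t-1}}{\sqrt{L+1}}+\sum_{t=0}^J\E_1\|\xi_t\|_\infty\overset{(ii)}{\lesssim}\frac{\Delta}{\sqrt{L+1}},
\]
where (i) uses Lemma \ref{lem:thr}, \eqref{eq:sizes}, and \eqref{eq:signal}, and (ii) uses \eqref{eq:decay} and $\sqrt{(L+1)\log p/n}\le\Delta$. This proves (1).

Now let $y$ be determined by $I_1(k)$. The last bound of Lemma \ref{lem:mom}, the bound on $\E[\zeta^2\mid X]$, and the definition of $\chi$ give
\[
\E_1|y^\top\xi_0|\lesssim\frac{\|y\|_\Sigma+\Delta\chi(y)}{\sqrt n},\qquad
\E_1|y^\top\xi_t|\lesssim\frac{(t+1)\alpha_{t-1}\chi(y)}{\sqrt n}\quad(t\ge1).
\]
Moreover, $\E_1|y^\top u_J|\le\|y\|_2\alpha_J\lesssim\|y\|_\Sigma/n$. Summing over $t$ and using \eqref{eq:decay} proves (2). Finally, $\E_1\|\wt\pi-\wh\pi\|_\Sigma\le\eta^{1/2}\sum_t\alpha_t\lesssim\Delta$ and $\sum_tL_t\le2L$, which proves (3).
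\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $k$ and let $\mathcal D_k$ denote the observations outside $I(k)$. Put
\[
y:=\gamma_0-\wh\gamma_k,\qquad z:=(\phi_0-\wt\phi_k)-\beta_0(\gamma_0-\wt\gamma_k).
\]
For $i\in I(k)$, we have $\wh\nu_i=\nu_i+X_i^\top y$ and $\wt e_i-\beta_0\wt\nu_i=\varepsilon_i+X_i^\top z$. Therefore
\begin{equation}\label{eq:ratio}
\wh\beta^{CL}-\beta_0=\frac{\E_n[\varepsilon_i\nu_i]+\E_n[h_i]}{\E_n[\wh\nu_i\wt\nu_i]},\qquad
h_i:=\nu_iX_i^\top z+\varepsilon_iX_i^\top y+(X_i^\top y)(X_i^\top z).
\end{equation}
Apply Lemma \ref{lem:balance} to both responses and use $|\beta_0|\le C$. This gives $\|z\|_\Sigma\lesssim_P\delta_n$ and $\Sigma_0z=r+w$, with $r$ and $w$ satisfying parts (1) and (2) of that lemma. Also $\|y\|_\Sigma\lesssim_P\delta_n$, and $\chi(y)\lesssim_P1$ under either part of Assumption \ref{as:kurt}.

\medskip\noindent\textbf{Step 1.} We first bound $\E[h_i\mid\mathcal D_k]$, which equals $y^\top\Sigma_0z$ because $\E[\nu X]=\E[\varepsilon X]=0$. Since $r$ vanishes on $\wh T_k$ and $y$ equals $a_k$ outside $\wh T_k$,
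\[
y^\top\Sigma_0z=a_k^\top r+y^\top w .
\]
The vector $y$ is determined by $I_1(k)$, so $\sqrt n|y^\top w|\lesssim_P\delta_n$. We bound the other term in two ways. By H\"older's inequality,
\[
\sqrt n\,|a_k^\top r|\lesssim_P\sqrt{s\log p}\,\|a_k\|_1/\sqrt{L+1}.
\]
Alternatively,
\[
\sqrt n\,|a_k^\top r|\overset{(i)}{\le}\sqrt n\,\|a_k\|_\Sigma\|z\|_\Sigma+\sqrt n\,|a_k^\top w|
\overset{(ii)}{\lesssim}_P\sqrt{s\log p}\,\|a_k\|_\Sigma+\delta_n .
\]
Here (i) uses $r=\Sigma_0z-w$. For (ii), apply Lemma \ref{lem:balance}(2) to $a_k$, noting that $\chi(a_k)\lesssim\|a_k\|_1\le\|y\|_1\lesssim_P1$ under Assumption \ref{as:kurt}(a) and $\chi(a_k)\lesssim\|a_k\|_\Sigma$ under (b). Hence $\sqrt n|y^\top\Sigma_0z|\lesssim_PR_1^*+R_3^*$.

\medskip\noindent\textbf{Step 2.} Given $\mathcal D_k$, the variables $h_i$, $i\in I(k)$, are i.i.d., and
\begin{equation}\label{eq:h}
\E[h_i^2\mid\mathcal D_k]\lesssim\|z\|_\Sigma^2+\|y\|_\Sigma^2+\chi(y)^2\|z\|_\Sigma^2\lesssim_P\delta_n^2 .
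\end{equation}
Chebyshev's inequality on each of the $K$ folds and Step 1 give $\sqrt n\,\E_n[h_i]\lesssim_PR_1^*+R_3^*$.

Bound \eqref{eq:h} also holds for $\wh\nu_i\wt\nu_i-\nu_i^2$, which is $h_i$ with $\nu_i$ in place of $\varepsilon_i$ and $\gamma_0-\wt\gamma_k$ in place of $z$. Since $\E[\nu^4]\le C$, it follows that
\begin{equation}\label{eq:den}
\E_n[\wh\nu_i\wt\nu_i]=\E[\nu^2]+O_P(\delta_n),\qquad\E_n[(\wh\nu_i\wt\nu_i)^2]=O_P(1).
\end{equation}
Further, $\sqrt n\,\E_n[\varepsilon_i\nu_i]=O_P(1)$, because $\E[\varepsilon\nu]=0$ and $\E[\varepsilon^2\nu^2]\le C$. Substituting these bounds into \eqref{eq:ratio} proves the representation.

\medskip\noindent\textbf{Step 3.} Under the additional conditions, the Lindeberg theorem applies to $\sum_i\varepsilon_i\nu_i$, and $\E_n[\varepsilon_i^2\nu_i^2]=\E[\varepsilon^2\nu^2]+o_P(1)$. Moreover,
\[
\wh\nu_i(\wt e_i-\wh\beta^{CL}\wt\nu_i)-\varepsilon_i\nu_i=h_i-(\wh\beta^{CL}-\beta_0)\wh\nu_i\wt\nu_i,
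\]
and the right side has empirical second moment $o_P(1)$ by \eqref{eq:h} and \eqref{eq:den}. Thus $\wh V=\E[\varepsilon^2\nu^2]/(\E[\nu^2])^2+o_P(1)$, and Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
Apply Lemma \ref{lem:balance} to the first pass. By part (3), the new pilots and the new sets $\wh T_k$ satisfy Assumption \ref{as:pilot}. By parts (1) and (2) with $L\asymp s$, the new pilots also satisfy
\[
\|\Sigma_0(\gamma_0-\wh\gamma_k)\|_\infty+\|\Sigma_0(\phi_0-\wh\phi_k)\|_\infty\lesssim_P\sqrt{\log p/n}.
\]
Both pilots vanish outside $\wh T_k$. Multiplying by $\Theta_0$ and using $\theta_0=\phi_0-\beta_0\gamma_0$, we obtain
\[
Q_k:=\max_{j\notin\wh T_k}\frac{|\gamma_{0,j}|+|\theta_{0,j}|}{\lambda_j}\lesssim_P1 .
\]
With probability tending to one, $Q_k\le c_n$. On this event, $\wh T_k^c\subset W$ and
\[
\|\gamma_{0,\wh T_k^c}\|_1\le\max\{1,Q_k\}\sum_{j\in W}\min\{|\gamma_{0,j}|,\lambda_j\},
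\]
and likewise for $\theta_0$. The first claim now follows from Theorem \ref{thm:main}.

For the second claim, put $y:=\theta_0-(\wh\phi_k-\beta_0\wh\gamma_k)$ and $z:=\gamma_0-\wt\gamma_k$. Then $\wh e_i-\beta_0\wh\nu_i=\varepsilon_i+X_i^\top y$ and $\wt\nu_i=\nu_i+X_i^\top z$. So \eqref{eq:ratio} holds for $\wh\beta^M$, with the same denominator and with $\varepsilon_i$ and $\nu_i$ exchanged in $h_i$. The vector $y$ is determined by $I_1(k)$, equals $\theta_0$ outside $\wh T_k$, and satisfies $\chi(y)\lesssim\|y\|_\Sigma\lesssim_P\delta_n$. Lemma \ref{lem:balance} applies to $z$. Steps 1 and 2 of the previous proof therefore hold with $\theta_{0,\wh T_k^c}$ in place of $a_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prove a lower bound for each term of $\mathcal R_n$ and use, for each $n$, the larger one. Let $1_S$ be the indicator vector of $S\subset[p]$.

\medskip\noindent\textbf{Step 1.} Consider the term $\sqrt{s\log p/n}$. By the sparse Varshamov--Gilbert bound (Massart, 2007, Lemma 4.10), for $p\ge4s$ there is a family $\mathcal S$ of $s$-element sets with pairwise symmetric differences of size at least $s/2$ and
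\[
\log|\mathcal S|\ge\tfrac15s\log(p/s)\ge\tfrac\kappa5s\log p .
\]
Let $\tau^2:=\kappa\log p/(20n)$, and draw $\theta$ uniformly from $\{\tau1_S\colon S\in\mathcal S\}$. Take $\beta_0=0$, $\gamma_0=0$, and $\theta_0=\theta$, and let $\nu$ and $\varepsilon$ be independent standard normal variables, independent of $X$. These distributions lie in $\mathcal P_n(s,m)$, and the remainder is
\[
F(\theta):=\sqrt n\,\wh\beta-\sqrt n\,\E_n[D_i(Y_i-X_i^\top\theta)].
\]

Let $\theta'$ be a further draw from the posterior of $\theta$, independent of $\theta$ given the data. Then $F(\theta)$ and $F(\theta')$ have the same distribution. The mutual information between $\theta$ and the data is at most $ns\tau^2/2\le\frac18\log|\mathcal S|$. Fano's inequality thus gives $P(\theta'\ne\theta)\ge3/4$ for large $n$.

The posterior does not involve $D_1,\dots,D_n$. Hence, given $\theta$, $\theta'$, and all $(X_i,Y_i)$, the difference $F(\theta)-F(\theta')$ is centered normal with variance $\E_n[(X_i^\top(\theta-\theta'))^2]$. We use the restricted isometry property of sign matrices (Baraniuk et al., 2008): if $q\log p=o(n)$, then $\E_n[(X_i^\top v)^2]\to_P1$ uniformly over $q$-sparse unit vectors $v$. With $q=2s$, it shows that the variance is at least $s\tau^2/4$ with probability at least $3/4-o(1)$. Since $P(|N(0,1)|\ge1)>0.31$,
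\[
2P\big(|F(\theta)|\ge\tau\sqrt s/4\big)\ge P\big(|F(\theta)-F(\theta')|\ge\tau\sqrt s/2\big)\ge0.23-o(1).
\]
This proves the lower bound for the first term.

\medskip\noindent\textbf{Step 2.} Consider the term $m\log p/\sqrt n$, with $m\ge1$. Now let
\[
\tau:=\min\{1/4,\sqrt{\kappa/3}\}\sqrt{\log p/n},\qquad g:=m\tau^2 .
\]
For an $m$-element set $S$, put $A_S:=\tau X^\top1_S$. Then $|A_S|\le m\tau\le1/4$ and $\E[A_S^2]=g\le1/16$. Under $P_0$, let $D$ and $Y$ be independent random signs, independent of $X$. Under $P_S$, let them take values in $\{-1,1\}$ with
\[
\E[D\mid X]=A_S,\qquad\E[Y\mid D,X]=-gD+A_S .
\]
Thus $\beta_0=0$ under $P_0$, while $\beta_0=-g$ and $\gamma_0=\theta_0=\tau1_S$ under $P_S$. All these distributions lie in $\mathcal P_n(s,m)$. The likelihood ratio for one observation is
\[
\Lambda_S=(1+DA_S)(1+Y(A_S-gD))=1+DA_S+(1-g)YA_S+DY(A_S^2-g).
\]
The functions $1,D,Y,DY$ are orthonormal under $P_0$. With $N:=|S\cap S'|$, it follows that
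\[
\E_{P_0}[\Lambda_S\Lambda_{S'}]=1+\big(1+(1-g)^2\big)\tau^2N+2\tau^4N(N-1)\le1+3\tau^2N .
\]
Let $\bar P$ be the average of $P_S^n$ over all $S$. For independent uniform $S$ and $S'$,
\[
\E_{P_0^n}\Big[\Big(\frac{d\bar P}{dP_0^n}\Big)^2\Big]\le\E[\exp(3n\tau^2N)]\le\E[p^{\kappa N}]
\overset{(i)}{\le}\Big(1+\frac{mp^\kappa}{p}\Big)^m\le\exp(p^{-\kappa})\to1,
\]
where (i) holds because convex functions of a hypergeometric variable have no larger mean than under the corresponding binomial law (Hoeffding, 1963, Theorem 4). So the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

Under $P_0$, the remainder is the statistic $F:=\sqrt n(\wh\beta-\E_n[D_iY_i])$. Under $P_S$, it is
\[
F+\sqrt n\,g+\sqrt n\,\E_n\Big[D_iY_i-\frac{\varepsilon_i\nu_i}{1-g}\Big].
\]
The summand has mean zero under $P_S$ and is bounded by a constant times $|A_S|+g$. The last term therefore has variance $O(g)$. It is $o_P(\sqrt n\,g)$ uniformly in $S$, because $ng\asymp m\log p\to\infty$. Either $P_0^n(|F|\ge\sqrt n\,g/2)\ge1/2$, or $\bar P(|F|<\sqrt n\,g/2)\ge1/2-o(1)$. In the second case, the remainder exceeds $\sqrt n\,g/4$ with probability at least $1/2-o(1)$ under some $P_S$. Since $\sqrt n\,g\asymp m\log p/\sqrt n$, this proves the lower bound for the second term.

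\medskip\noindent\textbf{Step 3.} For the upper bound, take any sequence of distributions in $\mathcal P_n(s,m)$. Here $\Sigma_0=I_p$ and $\E[(X^\top v)^4]\le3\|v\|_2^4$, so Assumptions \ref{as:mom}, \ref{as:eig}, and \ref{as:kurt}(b) hold with $\eta=1$. Both $\gamma_0$ and $\phi_0$ are $2s$-sparse, the errors are conditionally centered and sub-Gaussian, and the restricted isometry property holds at order $s\ell_n$ for some $\ell_n\to\infty$. Under these conditions, the Lasso with penalty a sufficiently large constant times $\sqrt{\log p/n}$ has $\ell_2$ error $O_P(\delta_n)$ and $O_P(s)$ nonzero entries (Bickel, Ritov, and Tsybakov, 2009; Belloni and Chernozhukov, 2013). Theorem \ref{thm:screen} with $L=s$ then gives \eqref{eq:rate}. As the sequence was arbitrary, the bound is uniform.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lem}\label{lem:mom}
Let $(X_i,G_i)$, $i\in B$, be independent copies of $(X,G)$ with $\|X\|_\infty\le C$, and let $\xi:=\E_B[X_iG_i]-\E[XG]$. For non-random $T\subset[p]$ and $y\in\R^p$,
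\[
\E\|\xi_T\|_2^2\le\frac{C^2|T|\,\E[G^2]}{|B|},\quad
\E\|\xi\|_\infty^2\le\frac{24C^2\E[G^2]\log p}{|B|},\quad
\E[(y^\top\xi)^2]\le\frac{\E[(X^\top y)^2G^2]}{|B|}.
\]
\end{lem}

\begin{proof}
The first and third bounds are variance calculations. For the second, Nemirovski's inequality (D\"umbgen et al., 2010) states that $\E\|\sum_iV_i\|_\infty^2\le2\mathrm e\log p\sum_i\E\|V_i\|_\infty^2$ for independent centered vectors $V_i\in\R^p$, $p\ge3$. Apply it to $V_i=X_iG_i-\E[XG]$, for which $\E\|V_i\|_\infty^2\le4C^2\E[G^2]$.
\end{proof}

\begin{lem}\label{lem:thr}
Let $v=x+\xi$, and let $u$ keep the entries of $v$ in $T$ and the $q$ largest remaining entries in absolute value. If $\|x_{T\cup S}\|_2\le b$ for every $S$ with $|S|\le q+1$, then
\[
\|u\|_2\le b+\|\xi_T\|_2+\sqrt q\,\|\xi\|_\infty,\qquad
\|v-u\|_\infty\le\frac{b}{\sqrt{q+1}}+\|\xi\|_\infty .
\]
\end{lem}

\begin{proof}
We have $u=v_{T\cup S}$ for a set $S\subset T^c$ with $|S|\le q$, so the first bound is the triangle inequality. If $|T^c|\le q$, then $v=u$ and the second bound is trivial. Otherwise, let $S'$ index the $q+1$ largest entries of $v$ outside $T$. Then
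\[
\|v-u\|_\infty=\min_{j\in S'}|v_j|\le\frac{\|v_{S'}\|_2}{\sqrt{q+1}}\le\frac{b}{\sqrt{q+1}}+\|\xi\|_\infty .\qedhere
\]
\end{proof}

\end{document}
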